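# Assortativity Takes Shortened Bernoulli Generator Matrix Codes to Capacity under Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Meng and Ma observed that belief propagation (BP) decoding of systematic Bernoulli generator matrix (BGM) codes improves when the Tanner graph is rewired to be disassortative. We determine how far this improvement can go. We keep the node degrees of a BGM code with mean row weight $d$, rewire it with maximum entropy for a given assortativity coefficient $r$, and shorten a vanishing fraction of the message bits according to their degrees. The block length, the number of iterations and $d$ tend to infinity, in this order. If $(\ln d)/d\ll 1-|r|\ll 1/\ln d$, then BP achieves capacity in terms of bit-error rate (BER), universally over binary-input output-symmetric (BIOS) channels. On each noisy channel whose capacity exceeds the rate, the BER is then $1+o(1)$ times the genie-aided lower bound. If $1-|r|$ is at least of order $1/\ln d$, or is $o((\ln d)/d)$, then BP fails on every noisy channel at every positive rate. We also give an explicit joint degree distribution, with the same Poisson marginals, for which the shortened code has a universal gap to capacity of $O(d^{-1/4}\sqrt{\ln d})$. Uncorrelated low density parity-check ensembles are known to need exponentially larger degrees for the same gap.

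**Index Terms**—Assortativity coefficient, belief propagation, Bernoulli generator matrix codes, coding theorem, degree correlation, density evolution, spatial coupling.

## I. Introduction

Low density parity-check (LDPC) codes [1] achieve the capacity of the binary erasure channel (BEC) under iterative decoding when their degree distributions are suitably designed [2]. For general BIOS channels, two routes to capacity under BP are known.

The first is spatial coupling [3], which assigns positions to the nodes and connects nearby positions. It also applies to low density generator matrix (LDGM) codes [4]. The second is due to Mergen, who recently showed that uncoupled LDPC ensembles with very irregular degrees achieve capacity universally (see the account in [5]). Kudekar and Urbanke [5] then determined the cost of this route. An uncoupled single-edge-type ensemble that is universal within a gap $\Delta$ needs mean degree $\exp(\Theta(1/\Delta))$.

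Systematic BGM codes [6], [7] have neither positions nor designed degrees, since the parity part of the generator matrix has independent Bernoulli entries. Wang, Meng and Ma [8] proved that these codes achieve capacity under maximum likelihood decoding for every fixed density. For practical decoding they used sparse matrices and BP. To improve the waterfall region, they kept the degrees and changed the assortativity coefficient $r$ [9], which measures the correlation between the degrees at the two ends of an edge. With mean row weight about $10$, they gained about $0.5$ dB at $r=-0.5$, and they cautioned that too much disassortativity may be harmful.

Earlier, Yu *et al.* [10] derived density evolution for degree-correlated LDPC codes on the BEC and found numerically that the threshold peaks at an intermediate negative correlation. To our knowledge, there has been no theorem on how much of the gap to capacity degree correlation can close.

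We show that it can close the whole gap. The degrees of a BGM code spread over about $\sqrt d$ values. When they are strongly correlated, the degree of a node acts as a position, and a decoding wave travels through the degree classes. All our results concern the BER in the density evolution limit, for large mean row weight $d$, with a vanishing fraction of message bits shortened according to their degrees. The contributions are the following.

1) **Coding Theorem for Correlated BGM Codes:** For $(\ln d)/d\ll1-|r|\ll1/\ln d$, the maximum-entropy ensemble with coefficient $r$ achieves capacity universally under BP. Its error floor asymptotically meets the lower bound of [8].

2) **Converse Theorem:** With weaker correlation, BP does asymptotically no better than ignoring the parity-check bits. With $1-|r|\ll(\ln d)/d$, its BER stays bounded away from zero. Without shortening, it fails for every $r$.

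3) **Coding Theorem with Polynomial Degrees:** With an explicit joint degree distribution, Poisson degrees of mean $O(\Delta^{-4}\ln^2(1/\Delta))$ suffice for a universal gap $\Delta$. Hence the exponential lower bound of [5] does not extend to shortened degree-correlated ensembles.

Section II defines the ensemble and Section III states the results. Section IV proves the coding theorems, Section V proves the converse, and Section VI concludes.

We write $A\ll B$ for $A/B\to0$ as $d\to\infty$, and $A\asymp B$ when $A/B$ lies between two positive constants. Constants may depend on the ratio $\alpha$ defined below. The standard normal density and tail are $\phi$ and $Q$. Channel entropies are in bits, and $\exp$ has base $\mathrm e$.

## II. The Correlated BGM Ensemble

### A. Problem Statement

We use the two-channel model of [8]. A uniform message $\boldsymbol U\in\mathbb F_2^k$ is sent over a BIOS channel $\mathsf c_1$ with output $V$. The parity-check vector $\boldsymbol X=\boldsymbol U\mathbf G\in\mathbb F_2^m$ is sent over a BIOS channel $\mathsf c_2$ with output $Y$. Let $m/k\to\alpha\in(0,\infty)$. The *margin* of the pair $(\mathsf c_1,\mathsf c_2)$ is

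$$
\delta=I(X;Y)-H(U|V)/\alpha ,
$$

evaluated for uniform inputs. The Shannon limit is $\delta=0$.

If both channels have capacity $C$, then $\delta>0$ means $1/(1+\alpha)<C$. If $\mathsf c_2$ is noiseless, the model describes the Bernoulli parity-check (BPC) code $\{\boldsymbol u:\boldsymbol u\mathbf G=\boldsymbol 0\}$ on $\mathsf c_1$, and $\delta>0$ means $1-\alpha<C$.

The entries of $\mathbf G$ are initially independent with success probability $\rho=d/m$. Rows are variable nodes and columns are check nodes. As $k\to\infty$, their degree distributions tend to the Poisson laws $(p_i)$ and $(q_j)$ with means $d$ and $d'=d/\alpha$. Seen from an edge, the laws are

$$
a_i=ip_i/d=p_{i-1},\qquad b_j=jq_j/d'=q_{j-1}.
$$

The nodes of one degree on one side form a *class*.

A *shortening profile* is a sequence $\zeta_i\in[0,1]$. Each message bit of degree $i$ is, independently with probability $\zeta_i$, fixed to zero and not transmitted. The shortened fraction is $\zeta=\sum_ip_i\zeta_i$. If $\zeta\to0$, the rate loss vanishes.

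### B. Maximum-Entropy Rewiring

The *assortativity coefficient* is the correlation coefficient of the two end degrees of a uniformly chosen edge. For $k=m$, this agrees in the limit with the coefficient in [8].

**Definition 1:** Let $\beta\in\mathbb R$. The *correlated BGM ensemble* keeps the degrees of $\mathbf G$ and pairs the variable stubs with the check stubs afresh. A pairing has probability proportional to

$$
\exp\Big(\beta\sum_{\text{edges }(v,c)}\deg v\cdot\deg c\Big).
$$

Parallel edges are added modulo two.

Given the degrees, the sum is an affine function of the assortativity coefficient, so pairings with equal coefficients are equally likely. The choice $\beta=0$ has the same local limit as the ordinary BGM ensemble. This weight has been used for networks by Noh [11].

**Lemma 1:** There is a unique coupling $(e_{ij})$ of $a$ and $b$ that maximizes

$$
J(e)=-\sum e_{ij}\ln e_{ij}+\beta\sum ij\,e_{ij}.
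$$

It has the form $e_{ij}=a_ib_j\exp(\beta ij-\varphi_i-\psi_j)$ and is log-concave in each index. As $k\to\infty$, the empirical joint degree distribution converges in probability to $e$, and the assortativity coefficient converges to the correlation coefficient $r$ of $e$. The graph converges locally to the tree in which children have independent degrees with laws $e_{j|i}=e_{ij}/a_i$ and $e_{i|j}=e_{ij}/b_j$.

**Lemma 2:** Put

$$
\theta=|\beta|\sqrt{dd'},\qquad \tau^2=\frac1{1+\theta}+\frac1d .
$$

Then $\beta r\ge0$, and $1-|r|+1/d\asymp\tau^2$ for large $d$, uniformly in $\beta$.

Both lemmas are proved in the Appendix.

Any other coupling $e$ of $a$ and $b$ also defines an ensemble with such a local limit. One takes a uniform pairing whose empirical joint degree distribution is prescribed and tends to $e$ [10].

### C. Density Evolution

We identify a BIOS channel with the law of its log-likelihood ratio. Let $\mathbf 0$ and $\mathbf 1$ be the useless and the noiseless channel. Let $\circledast$ and $\boxplus$ be the variable and check operations, whose identities are $\mathbf 0$ and $\mathbf 1$. Write $\mathsf x\preceq\mathsf y$ if $\mathsf y$ is degraded with respect to $\mathsf x$. Let $H$, $Z$ and $P_e$ denote conditional entropy, Bhattacharyya parameter and error probability. A channel is *noisy* if $P_e>0$.

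We use the following standard facts [12, Ch. 4], [4, Sec. II]. Both operations are bilinear. They preserve $\preceq$, and so do mixtures. The three functionals are linear and do not decrease under degradation. Moreover,

$$
H(\mathsf x\circledast\mathsf y)+H(\mathsf x\boxplus\mathsf y)=H(\mathsf x)+H(\mathsf y),\tag{1}
$$

$$
Z(\mathsf x\circledast\mathsf y)=Z(\mathsf x)Z(\mathsf y),\quad Z(\mathsf x\boxplus\mathsf y)\le Z(\mathsf x)+Z(\mathsf y),\quad 2P_e\le H\le Z\le\sqrt H,\tag{2}
$$

$$
\mathrm{BEC}(2P_e(\mathsf x))\preceq\mathsf x\preceq\mathrm{BSC}(P_e(\mathsf x)),\tag{3}
$$

where BSC is the binary symmetric channel.

On the tree of Lemma 1, the BP messages start from $\mathsf x_i^{(0)}=\mathbf 0$ and satisfy

$$
\begin{aligned}
\mathsf y_j^{(\ell)}&=\mathsf c_2\boxplus\Big(\sum_ie_{i|j}\mathsf x_i^{(\ell)}\Big)^{\boxplus(j-1)},\qquad \bar{\mathsf y}_i^{(\ell)}=\sum_je_{j|i}\mathsf y_j^{(\ell)},\\
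\mathsf x_i^{(\ell+1)}&=\zeta_i\mathbf 1+(1-\zeta_i)\,\mathsf c_1\circledast\big(\bar{\mathsf y}_i^{(\ell)}\big)^{\circledast(i-1)}.
\end{aligned}\tag{4}
$$

The messages improve with $\ell$. Letting $k\to\infty$ and then $\ell\to\infty$, the average error rate of the unshortened bits becomes

$$
\mathrm{BER}=\lim_{\ell\to\infty}\sum_i\frac{p_i(1-\zeta_i)}{1-\zeta}\,P_e\Big(\mathsf c_1\circledast\big(\bar{\mathsf y}_i^{(\ell)}\big)^{\circledast i}\Big)\le P_e(\mathsf c_1).
$$

Revealing all other message bits gives a lower bound for every decoder:

$$
\mathrm{BER}_{\rm LB}=\sum_i\frac{p_i(1-\zeta_i)}{1-\zeta}\,P_e\big(\mathsf c_1\circledast\mathsf c_2^{\circledast i}\big).
$$

On the Gaussian channel, this is the bound of [8, Theorem 4].

## III. Main Results

### A. Coding Theorem for Correlated BGM Codes

**Theorem 1:** Fix $\alpha$, and consider correlated BGM ensembles with $d\to\infty$ and

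$$
\frac{\ln d}{d}\ll1-|r|\ll\frac1{\ln d}.\tag{5}
$$

There are shortening profiles with $\zeta\to0$, not depending on the channels, with the following properties.

1) For every $\delta_0>0$ and all large $d$, every channel pair with margin $\delta\ge\delta_0$ has $\mathrm{BER}\le\exp(-\delta d/8)$. If in addition $\mathsf c_2$ is noiseless, then $\mathrm{BER}=0$.

2) For every fixed pair of noisy channels with $\delta>0$, we have $\mathrm{BER}=(1+o(1))\,\mathrm{BER}_{\rm LB}$.

**Remarks:**

- By Lemma 2, the choice $\beta=-d^{-1/2}$ gives $r=-1+\Theta(d^{-1/2})$, which satisfies (5). The shortened bits are those whose degrees lie many standard deviations from $d$.
- The theorem concerns the BER. By Markov's inequality, an outer code correcting a fraction $\exp(-\delta_0d/16)$ of errors makes the frame-error rate vanish as well. Its rate can tend to one.

### B. Converse Theorem

**Theorem 2:** Fix $\alpha$, a noisy channel $\mathsf c_1$ and any channel $\mathsf c_2$. Consider correlated BGM ensembles with $d\to\infty$ and arbitrary shortening profiles with $\zeta\to0$.

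1) If $\liminf\,(1-|r|)\ln d>0$, then $\mathrm{BER}\to P_e(\mathsf c_1)$.

2) If $1-|r|\ll(\ln d)/d$, then $\liminf\mathrm{BER}>0$.

3) If $\zeta\le\exp(-cd)$ for some $c>0$, then $\liminf\mathrm{BER}>0$, whatever $r$ is.

**Remarks:**

- Here $\alpha$ may be arbitrarily large, so these are failures at every positive rate. As $|r|$ grows, the rate achieved by BP goes from zero to capacity and back to zero. Only the scale $1-|r|\asymp(\ln d)/d$ is left undecided.
- Neither theorem depends on the sign of $r$. The advantage of negative $r$ seen in [8] at $d\approx10$ is therefore not explained by this limit.

### C. Coding Theorem with Polynomial Degrees

Theorem 1 gives no rate of convergence. A designed joint degree distribution does.

**Theorem 3:** Fix $\alpha$ and put $\xi=2d^{-1/4}\sqrt{\ln d}$. There is a constant $K$ such that the following holds for all large $d$. For an explicit coupling $e$ of $a$ and $b$ and an explicit profile with $\zeta\le7\xi$, every channel pair with $\delta\ge K\xi$ has $\mathrm{BER}\le\exp(-\delta d/8)$. If in addition $\mathsf c_2$ is noiseless, density evolution converges to perfect information. The constants are uniform for $\alpha$ in compact subsets of $(0,\infty)$.

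**Corollary 1:** Fix $C\in(0,1)$. For small $\Delta$, there is a shortened degree-correlated BPC ensemble with design rate at least $C-\Delta$ and mean degrees $O(\Delta^{-4}\ln^2(1/\Delta))$ whose density evolution converges to perfect information on every BIOS channel of capacity at least $C$.

*Proof:* Take $\alpha=1-C+\Delta/2$, so that $\delta\ge\Delta/2$. The design rate is $1-\alpha/(1-\zeta)\ge C-\Delta/2-2\zeta$. Choose $d$ so that $\xi$ is a sufficiently small multiple of $\Delta$. ∎

**Remark:** Without correlation, the same guarantee requires mean degree $\exp(\Omega(1/\Delta))$ [5, Theorems 4 and 5]. Spatially coupled codes also avoid this cost, by giving the nodes explicit positions. In the ensembles above, a node has no label other than its degree in $\mathbf G$.

## IV. Proof of the Coding Theorems

### A. A Product-Form Recursion

Near the decoding front, the graph will resemble an uncorrelated ensemble whose degrees are spread evenly on a logarithmic scale. The universality of suitable uncorrelated ensembles is Mergen's result, and profiles that are flat on this scale are used in [5]. We give a direct proof of the two-channel statement that we need.

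**Lemma 3:** Let $\mathsf c,\mathsf c'$ be BIOS channels, $n_1,n_2$ positive integers, $\nu_1,\nu_2\in(0,1]$ and $\omega\in[0,1)$. For $w\in[0,1]$, put $\hat{\mathsf x}_0(w)=\mathbf 0$ and

$$
\begin{aligned}
\mathsf X_\ell&=\int_0^1\hat{\mathsf x}_\ell(w)\,dw,&
\hat{\mathsf y}_\ell(w)&=\mathsf c'\boxplus\big(\nu_2w\mathsf X_\ell+(1-\nu_2w)\mathbf 1\big)^{\boxplus(n_2-1)},\\
\mathsf Y_\ell&=\frac1{1-\omega}\int_\omega^1\hat{\mathsf y}_\ell(w)\,dw,&
\hat{\mathsf x}_{\ell+1}(w)&=\mathsf c\circledast\big(\nu_1w\mathsf Y_\ell+(1-\nu_1w)\mathbf 0\big)^{\circledast(n_1-1)}.
\end{aligned}
$$

Then

$$
\lim_{\ell\to\infty}H(\mathsf Y_\ell)\le H(\mathsf c')+\frac{n_2\nu_2}{n_1\nu_1}H(\mathsf c)+n_2\nu_2\omega .
$$

*Proof:* By induction, $\mathsf X_\ell$ and $\mathsf Y_\ell$ improve with $\ell$. The polynomial

$$
w\mapsto H\big(\mathsf c\circledast(\nu_1w\mathsf Y_\ell+(1-\nu_1w)\mathbf 0)^{\circledast n_1}\big)
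$$

is nonnegative on $[0,1]$ and equals $H(\mathsf c)$ at zero. Its derivative is $-n_1\nu_1[H(\hat{\mathsf x}_{\ell+1}(w))-H(\hat{\mathsf x}_{\ell+1}(w)\circledast\mathsf Y_\ell)]$. Integration gives

$$
n_1\nu_1\big[H(\mathsf X_{\ell+1})-H(\mathsf X_{\ell+1}\circledast\mathsf Y_\ell)\big]\le H(\mathsf c).\tag{6}
$$

Similarly, let $G(w)=H\big(\mathsf c'\boxplus(\nu_2w\mathsf X_\ell+(1-\nu_2w)\mathbf 1)^{\boxplus n_2}\big)$. Then

$$
G'(w)=n_2\nu_2\big[H(\hat{\mathsf y}_\ell(w)\boxplus\mathsf X_\ell)-H(\hat{\mathsf y}_\ell(w))\big]\in[0,n_2\nu_2].
$$

Thus $G(\omega)\le H(\mathsf c')+n_2\nu_2\omega$. Also $H(\mathsf Y_\ell)\le G(1)$ by degradation. Integrating over $[\omega,1]$ and using (1), we obtain

$$
H(\mathsf Y_\ell)\le H(\mathsf c')+n_2\nu_2\omega+n_2\nu_2\big[H(\mathsf X_\ell)-H(\mathsf X_\ell\circledast\mathsf Y_\ell)\big].
$$

Since $\mathsf X_{\ell+1}\preceq\mathsf X_\ell$, the last bracket exceeds the bracket in (6) by at most $H(\mathsf X_\ell)-H(\mathsf X_{\ell+1})$, which tends to zero. ∎

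### B. Advancing the Decoding Front

In this subsection, $e$ is any coupling of $a$ and $b$, and $d$ is large. We assume that

$$
\zeta_i\in\{0,1\}\ \text{ for all }i,\qquad a_i\ge1/d\ \text{ whenever }\zeta_i=0.\tag{7}
$$

In particular, every unshortened class has $|i-d|\le d/4$. Call a variable class *decoded* if $\lim_\ell Z(\mathsf x_i^{(\ell)})<d^{-3}$. Shortened classes are decoded.

**Lemma 4:** There is $\eta_0=\eta_0(\alpha)>0$ with the following property. Suppose that

$$
1/d\le\eta\le\eta_0\delta,\qquad \nu\le1/4,\qquad \delta d\nu\ge25\ln d,\qquad d\nu\omega\le\eta .
$$

Let the variable classes $i\in\mathcal I$ be assigned disjoint intervals $A_i\subset(0,1]$. Let the check classes $j\in\mathcal J$ be assigned intervals $B_j$ that partition $(\omega,1]$ up to endpoints. Assume for all $i\in\mathcal I$ and $j\in\mathcal J$ that:

(a) $i\ge(1-\eta)d$ and $j\le(1+\eta)d'$;

(b) $e_{j|i}\ge(1-\eta)\nu w|B_j|$ for $w\in A_i$, and $e_{i|j}\le(1+\eta)\nu w'|A_i|$ for $w'\in B_j$;

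(c) the undecoded classes outside $\mathcal I$ have probability at most $\eta^2/d$ under $e_{\cdot|j}$.

Then a class $i$ with $1\in A_i$ is decoded.

*Proof:* Choose $\ell_0$ after which all decoded classes have $Z\le d^{-3}$. This is possible because only finitely many classes are unshortened. Put $\gamma=d^{-3}+\eta^2/d$, and run the recursion of Lemma 3 with

$$
n_1=\lceil(1-\eta)d\rceil,\quad n_2=\lfloor(1+\eta)d'\rfloor,\quad \nu_1=(1-\eta)(1-\omega)\nu,\quad \nu_2=(1+\eta)\nu,
$$

$$
\mathsf c=\mathsf c_1,\qquad \mathsf c'=\mathsf c_2\boxplus\mathrm{BSC}(\gamma)^{\boxplus(n_2-1)}.
$$

We claim that $\mathsf x_i^{(\ell_0+\ell)}\preceq\hat{\mathsf x}_\ell(w)$ for $i\in\mathcal I$ and $w\in A_i$. This is trivial for $\ell=0$.

Assume the claim for $\ell$, and take $j\in\mathcal J$ and $w'\in B_j$. By (b), the classes outside $\mathcal I$ carry at least half of $e_{\cdot|j}$. By (c), their normalized mixture has error probability at most $\gamma$. Hence (3), (b) and the induction hypothesis give

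$$
\sum_ie_{i|j}\mathsf x_i^{(\ell_0+\ell)}\preceq\mathrm{BSC}(\gamma)\boxplus\big(\nu_2w'\mathsf X_\ell+(1-\nu_2w')\mathbf 1\big).
$$

With (a), this yields $\mathsf y_j^{(\ell_0+\ell)}\preceq\hat{\mathsf y}_\ell(w')$. Average over $w'\in B_j$, use the lower bound in (b), and replace all remaining check messages by $\mathbf 0$. We get

$$
\bar{\mathsf y}_i^{(\ell_0+\ell)}\preceq\nu_1w\mathsf Y_\ell+(1-\nu_1w)\mathbf 0 ,
$$

and (a) gives the claim for $\ell+1$.

By (1) and (2), $H(\mathsf c')\le H(\mathsf c_2)+2\sqrt{n_2\gamma}=H(\mathsf c_2)+O(\eta)$. Since $\omega\le\eta$, Lemma 3 gives

$$
\lim_\ell H(\mathsf Y_\ell)\le H(\mathsf c_2)+H(\mathsf c_1)/\alpha+O(\eta)=1-\delta+O(\eta).
$$

For small $\eta_0$, we eventually have $H(\mathsf Y_\ell)\le1-\delta/2$, and so $Z(\mathsf Y_\ell)\le1-\delta/4$. Therefore

$$
Z(\hat{\mathsf x}_{\ell+1}(1))\le(1-\nu_1\delta/4)^{n_1-1}\le\exp(-\delta d\nu/8)<d^{-3}.\qquad∎
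$$

**Lemma 5:** Suppose that all classes are decoded and $\delta\ge8/\sqrt{\alpha d}$. Then $\mathrm{BER}\le\exp(-\delta d/8)$. If $\mathsf c_2$ is noiseless, density evolution converges to perfect information. For a fixed pair of noisy channels, $\mathrm{BER}=(1+o(1))\mathrm{BER}_{\rm LB}$.

*Proof:* Let $\bar Z_\ell=\max_iZ(\mathsf x_i^{(\ell)})$, which is eventually at most $d^{-3}$. Let $Z_2=Z(\mathsf c_2)$, so that $Z_2\le1-\delta/2$ by (2). An unshortened class has $\sum_je_{j|i}(j-1)\le d'/a_i\le d^2/\alpha$. A union bound over the inputs of a check, together with (3), gives

$$
\bar{\mathsf y}_i^{(\ell)}\preceq\tilde{\mathsf c}:=\mathsf c_2\boxplus\mathrm{BSC}(\gamma),\qquad\gamma=d^2\bar Z_\ell/\alpha .
$$

Consequently

$$
\bar Z_{\ell+1}\le(Z_2+2\sqrt\gamma)^{d/2}\le(1-\delta/4)^{d/2}\le\exp(-\delta d/8),
$$

and the same bounds hold for the BER. If $Z_2=0$, the first inequality gives $\bar Z_{\ell+1}\le\bar Z_\ell^{\,d/16}$, so $\bar Z_\ell\to0$.

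For the last assertion, we may now take $\gamma=\exp(-\Omega(d))$. Let $W_0,W_1$ be the output densities of $\mathsf c_2$, and let $\tilde W_x=(1-\gamma)W_x+\gamma W_{1-x}$. Put

$$
E=\{\min(W_0,W_1)<\sqrt\gamma\max(W_0,W_1)\}.
$$

Outside $E$ we have $\tilde W_x\le(1+\sqrt\gamma)W_x$, while $\int_E(\tilde W_0\tilde W_1)^{1/2}\le3\gamma^{1/4}$. An error probability is half the integral of the smaller likelihood. Splitting this integral according to whether one of the $i$ outputs lies in $E$ gives

$$
P_e(\mathsf c_1\circledast\tilde{\mathsf c}^{\circledast i})\le(1+\sqrt\gamma)^iP_e(\mathsf c_1\circledast\mathsf c_2^{\circledast i})+2i\gamma^{1/4}(Z_2+2\sqrt\gamma)^{i-1}.
$$

By Chernoff's theorem [13, Sec. 11.9], symmetry and (3), we have $P_e(\mathsf c_1\circledast\mathsf c_2^{\circledast i})=Z_2^{\,i+o(i)}$. The second term is therefore negligible, uniformly for $|i-d|\le d/4$. ∎

### C. Shape of the Joint Degree Distribution

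We return to the coupling of Lemma 1 and standardize the degrees:

$$
s=\frac{i-1-d}{\sqrt d},\qquad t=\pm\frac{j-1-d'}{\sqrt{d'}},
$$

with the minus sign when $\beta<0$. The joint law becomes

$$
P(s,t)=a(s)b(t)\kappa(s,t),\qquad \kappa(s,t)=\exp\Big(-\frac\theta2(s-t)^2-f(s)-g(t)\Big)\tag{8}
$$

for some functions $f$ and $g$ on the two lattices. The likelihood ratios are monotone, so each coordinate is stochastically increasing in the other.

We use three properties of the Poisson marginals. Their atoms are $O(d^{-1/2})$. Their distribution functions are within $O(d^{-1/2})$ of the normal one. Finally, $a(s)\sim\phi(s)/\sqrt d$ and $b(t)\sim\phi(t)/\sqrt{d'}$, uniformly on bounded sets.

The functions $f$ and $g$ are not explicit. We control them by exchanging the ends of two edges, an argument known in entropic optimal transport as cyclical invariance [14].

**Lemma 6:** Fix $S>0$ and put $\Lambda=(1+\theta)\tau$. For large $d$, all $\theta\ge0$ and lattice points $s,t\in[-S,S]$, the following hold with constants depending only on $S$ and $\alpha$.

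1) For a constant $K$, the event $|t-s|\le K\tau$ has probability at least $1/2$ given either coordinate.

2) The functions $f$ and $g$ are $O(\Lambda)$-Lipschitz on $[-S,S]$.

3) $\ln\kappa(s,t)=\ln(1/\tau)-\theta(s-t)^2/2+O\big(\Lambda(|s-t|+\tau)\big)$.

*Proof:* 1) By symmetry, it suffices to show that $\Pr\{t>s_0+3K\tau\mid s=s_0\}\le1/4$ for $|s_0|\le S$ and a large constant $K$.

First let $K\tau\le1$, and suppose the bound fails. Put $u=s_0+K\tau$ and

$$
E_1=\{s_0\le s\le u,\ t>u+2K\tau\},\qquad E_2=\{s>u,\ t\le u\}.
$$

Monotonicity gives $P(E_1)\ge cK\tau$, with $c>0$ independent of $K$. Since $\tau\ge d^{-1/2}$ and $K$ is large,

$$
P(E_2)=\Pr\{s\le u<t\}+\Pr\{t\le u\}-\Pr\{s\le u\}\ge cK\tau/2 .
$$

For $(s,t)\in E_1$ and $(s',t')\in E_2$, formula (8) gives

$$
P(s,t)P(s',t')=P(s,t')P(s',t)\,\mathrm e^{-\theta(s'-s)(t-t')}.
$$

Here $\theta\ge1$, so $\theta\tau^2\ge1/2$ and $\theta(t-t')\ge K/\tau$. Summing,

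$$
\tfrac12c^2K^2\tau^2\le\sum_{s\le u<s'}a(s)a(s')\,\mathrm e^{-K(s'-s)/\tau}=O\big((\tau/K+d^{-1/2})^2\big)=O(\tau^2).
$$

This is impossible for a sufficiently large $K=K_0$.

If instead $K_0\tau>1$, monotonicity and Chebyshev's inequality give

$$
\Pr\{t>T\mid s=s_0\}\le\frac{\Pr\{t>T\}}{\Pr\{s\ge s_0\}}=O(T^{-2}).
$$

So the bound holds with a larger constant.

2) The function $F(s)=f(s)+\theta s^2/2$ is convex on the lattice, being a log-moment generating function. By part 1, applied on a larger interval,

$$
F(s')-F(s)=\ln\mathbf E\big[\mathrm e^{\theta(s'-s)t}\mid s\big]\ge\theta(s'-s)s-K\theta\tau|s'-s|-\ln2 .
$$

Exchanging $s$ and $s'$ gives a corresponding upper bound. Chords of length $\asymp\tau$ near $s$ thus have slope $\theta s+O(\theta\tau+1/\tau)=\theta s+O(\Lambda)$. By convexity, so do chords between adjacent lattice points. This proves the claim for $f$, and $g$ is treated in the same way.

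3) The window $|t-s|\le K\tau$ has $b$-mass $\asymp\tau$. By part 2, applied on a larger interval, $\ln\kappa(s,\cdot)$ varies by $O(\Lambda\tau)$ on this window. By part 1, the sum of $b(t)\kappa(s,t)$ over it lies in $[1/2,1]$. Since $\Lambda\tau\ge1$, we get $\ln\kappa=\ln(1/\tau)+O(\Lambda\tau)$ there. Formula (8) and part 2 extend the estimate to all $t\in[-S,S]$. ∎

### D. Proof of Theorem 1

By Lemma 2, condition (5) means

$$
\ln d\ll\theta\ll d/\ln d .\tag{9}
$$

Hence $\tau\sim\theta^{-1/2}$ and $\Lambda\sim\theta^{1/2}$. Fix $S$ and $\delta_0$, and shorten exactly the classes with $|s|>S$. We show that for large $d$, all classes are decoded on every pair with $\delta\ge\delta_0$.

Suppose not, and let $s^*\in[-S,S]$ be the least undecoded class. All estimates below are uniform in $s^*$.

*Locating the front.* For a check class $t<s^*$, define

$$
z=\sqrt\theta\,(s^*-t),\qquad\lambda=z\sqrt\theta,\qquad\nu=\phi(s^*)\kappa(s^*,t)/\lambda .
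$$

Let $\sqrt{\ln d}\le z\le2\sqrt{\ln d}$. The two halves of (9) give, respectively,

$$
s^*-t=o(1),\qquad\lambda/\sqrt d=o(1).\tag{10}
$$

By Lemma 6, $\ln\nu=-z^2/2+O(z)$, and one lattice step in $t$ changes $\ln\nu$ by $O(\lambda/\sqrt d)=o(1)$. Over this range of $z$, the number $d\nu$ passes from $d^{1/2+o(1)}$ to $d^{-1+o(1)}$. So some class $t^*$ has $d\nu\sim\ln^2d$. From now on, $z$, $\lambda$ and $\nu$ refer to $t^*$.

*The product form.* Put $h=\lambda/\sqrt d$, $h'=\lambda/\sqrt{d'}$ and $L=3\ln\ln d$. Let $\mathcal I$ and $\mathcal J$ consist of the classes

$$
s_n=s^*+n/\sqrt d\quad(0\le nh\le L),\qquad t_{n'}=t^*-n'/\sqrt{d'}\quad(0\le n'h'\le L).
$$

Assign them the intervals

$$
A_n=\big(\mathrm e^{-(n+1)h},\mathrm e^{-nh}\big],\qquad B_{n'}=\big(\mathrm e^{-(n'+1)h'},\mathrm e^{-n'h'}\big].
$$

Then $\omega\le\mathrm e^{-L}$, so $d\nu\omega=o(1)$. By (8) and Lemma 6,

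$$
\ln\frac{\kappa(s_n,t_{n'})}{\kappa(s^*,t^*)}=-nh-n'h'+O\Big(\frac{L^2}{z^2}+\frac Lz\Big)=-nh-n'h'+o(1).
$$

By (10), we have $h,h'\to0$, $a(s_n)\sim\phi(s^*)/\sqrt d$ and $b(t_{n'})\sim\phi(s^*)/\sqrt{d'}$. Thus, for $w\in A_n$ and $w'\in B_{n'}$,

$$
P(t_{n'}|s_n)=(1+o(1))\,\nu w|B_{n'}|,\qquad P(s_n|t_{n'})=(1+o(1))\,\nu w'|A_n| .
$$

Conditions (a) and (b) of Lemma 4 therefore hold with $\eta=\eta_0\delta_0$.

*The remaining classes.* For $t\in\mathcal J$, the log-concave sequence $P(\cdot|t)$ falls by a factor $\mathrm e^{L+o(1)}$ across $\mathcal I$. Each further step thus multiplies it by at most $\mathrm e^{-h/2}$. Its mass to the right of $\mathcal I$ is $O(\nu\mathrm e^{-L})=o(1/d)$. The classes to the left of $\mathcal I$ are decoded, so (c) holds. Lemma 4 now shows that $s^*$ is decoded, a contradiction.

Finally, apply this with $S=N$ and $\delta_0=1/N$, and let $N=N(d)\le\ln\ln d$ tend to infinity sufficiently slowly. Then $\zeta\to0$, condition (7) holds, and Lemma 5 gives both assertions. ∎

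### E. Proof of Theorem 3

Put $\lambda=d^{1/4}\sqrt{\ln d}$, so that $\lambda\xi=2\ln d$. Partition $[0,1]$, up to a null set, into intervals $\mathcal A_i$ of lengths $a_i$, in decreasing order of degree. Partition it also into intervals $\mathcal B_j$ of lengths $b_j$, in increasing order of degree. All intervals contain their left endpoints.

Let $T$ be uniform on $[0,1]$, and let $E$ be an independent exponential variable with rate $\lambda$. Define

$$
e_{ij}=\Pr\{(T+E)\bmod1\in\mathcal A_i,\ T\in\mathcal B_j\}.
$$

Both coordinates are uniform, so $e$ couples $a$ and $b$. Their joint density at points $s>t$ of $[0,1]$ is $\lambda\mathrm e^{-\lambda(s-t)}/(1-\mathrm e^{-\lambda})$.

Shorten all classes except those with $\mathcal A_i\subset[3\xi,1-3\xi]$. Then $\zeta\le6\xi+O(d^{-1/2})\le7\xi$. All but $1/d$ of each marginal lies within $O(\sqrt{d\ln d})$ of its mean, and so does every class whose interval meets $[\xi,1-\xi]$. By unimodality, an unshortened class has $a_i=\Omega(\xi/\sqrt{d\ln d})$. This proves (7).

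Suppose some class is undecoded, and let $s^*$ be the left endpoint of the leftmost such interval. Let $\mathcal I$ consist of the unshortened classes with $\mathcal A_i\subset[s^*,1]$. All intervals have length $O(d^{-1/2})=o(1/\lambda)$. We can therefore choose endpoints $t_0<t^*$ of check intervals with

$$
\nu:=\frac{\mathrm e^{-\lambda(s^*-t^*)}}{1-\mathrm e^{-\lambda}}\in\Big[\frac18,\frac14\Big],\qquad t_0\ge\xi,\qquad t^*-t_0\ge\xi .
$$

Let $\mathcal J$ consist of the check classes between $t_0$ and $t^*$, and put

$$
A_i=\{\mathrm e^{-\lambda(s-s^*)}:s\in\mathcal A_i\},\qquad B_j=\{\mathrm e^{-\lambda(t^*-t)}:t\in\mathcal B_j\}.
$$

Then $\omega\le d^{-2}$, and $e_{ij}=\nu|A_i||B_j|/\lambda$ exactly. For $w\in A_i$ and $w'\in B_j$,

$$
|A_i|=\lambda a_iw\big(1+O(\lambda/\sqrt d)\big),\qquad|B_j|=\lambda b_jw'\big(1+O(\lambda/\sqrt d)\big).
$$

Since $\lambda/\sqrt d=\xi/2$, conditions (a) and (b) hold with $\eta\asymp\xi$. Condition (c) holds because every undecoded class is in $\mathcal I$. For $\delta\ge K\xi$ with $K$ large, Lemma 4 gives a contradiction.

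Lemma 5 completes the proof. Every constant used is locally uniform in $\alpha$. ∎

## V. Proof of the Converse Theorem

### A. Barriers

By (3) and monotonicity, we may replace $\mathsf c_1$ by $\mathrm{BEC}(\epsilon)$ with $\epsilon=2P_e(\mathsf c_1)$, and $\mathsf c_2$ by $\mathbf 1$. For a vector $x$ of erasure probabilities, put

$$
u_j=\Big(1-\sum_ie_{i|j}x_i\Big)^{j-1},\qquad\bar u_i=\sum_je_{j|i}u_j .
$$

Call $x$ a *barrier* if $x_i\le\epsilon(1-\zeta_i)(1-\bar u_i)^i$ for all $i$. By induction on (4), the erasure probabilities never fall below a barrier. Class $i$ then contributes at least $p_ix_i/2$ to the BER.

**Lemma 7:** Fix $\eta\in(0,1/2)$, and put $K=1+1/\eta+8\alpha/(\epsilon\eta)$. Let $\mathcal F$ be a set of check classes. Suppose that $q(\mathcal F)$, $\zeta$ and $p_0+\sum_{i>2d}p_i$ are all at most $\mu$. Suppose also that

$$
p\big(\{i:(j-1)e_{i|j}\ge d^{1/5}\}\big)>K\mu\qquad\text{for every }j\notin\mathcal F.\tag{11}
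$$

Then $\mathrm{BER}\ge P_e(\mathsf c_1)(1-\eta)^2(1-K\mu)$ for large $d$.

*Proof:* Let $\chi=\epsilon(1-\eta)^2\ge\epsilon/4$. Take $x_i=\chi$ on a set $\mathcal U$ and $x_i=0$ elsewhere. Start with $\mathcal U=\{1\le i\le2d:\zeta_i\le\eta\}$, whose complement has $p$-mass at most $\mu+\mu/\eta$.

While some $i\in\mathcal U$ has $i\sum_{j\in\mathcal F}e_{j|i}u_j>\eta/2$, delete it from $\mathcal U$ and update $u$. To bound the deleted mass, consider

$$
\Psi=\sum_{j\in\mathcal F,\ j\ge1}q_j\Big(1-\chi\sum_{i\in\mathcal U}e_{i|j}\Big)^j\in[0,\mu].
$$

By convexity, deleting $i$ increases $\Psi$ by at least

$$
\chi\sum_{j\in\mathcal F}jq_je_{i|j}u_j=\frac{\chi p_i}{\alpha}\,i\sum_{j\in\mathcal F}e_{j|i}u_j>\frac{\epsilon\eta}{8\alpha}\,p_i .
$$

So the complement of the final set $\mathcal U$ has mass at most $K\mu$.

By (11), each $j\notin\mathcal F$ has a class $i\in\mathcal U$ with $(j-1)e_{i|j}\ge d^{1/5}$. Hence $u_j\le\exp(-\chi d^{1/5})$ for these $j$. For $i\in\mathcal U$ we get

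$$
i\bar u_i\le\eta/2+2d\exp(-\chi d^{1/5})\le\eta .
$$

Thus $(1-\bar u_i)^i\ge1-\eta$, and $x$ is a barrier. ∎

### B. Weak Correlation

*Proof of Theorem 2, part 1:* By Lemma 2, $\theta\le C_0\ln d$ for a constant $C_0$. Choose $\sigma\in(0,1]$ with $C_0\sigma^2\le1/5$. Fix $\eta$ and a large $S$, and take $\mathcal F=\{|t|>S\}$ and $\mu=3Q(S)$.

Let $s,t\in[-S,S]$ with $|s-t|\le\sigma$. Lemma 6 gives $\kappa(s,t)\ge d^{-1/10-o(1)}$, and so $(j-1)e_{i|j}\ge d^{2/5-o(1)}$. For each such $t$, these classes $s$ have $p$-mass at least $Q(S-\sigma)-Q(S)-o(1)$.

Since $Q(S-\sigma)/Q(S)\to\infty$ as $S\to\infty$, condition (11) holds for large $S$ and $d$. Apply Lemma 7, and let $d\to\infty$, $S\to\infty$ and $\eta\to0$, in this order. ∎

### C. Excessive Correlation

*Proof of Theorem 2, part 2:* By Lemma 2, $\tau^2\ll(\ln d)/d$ and $\theta\gg d/\ln d$. Fix a class $i$ with $|s|\le1$ and $\zeta_i\le1/2$. We show that BP fails on this class even if all other classes are revealed.

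Let $n_j=ie_{j|i}$. This sequence is log-concave and has sum $i$. The window $|t-s|\le\tau\sqrt{\ln d}$ contains $o(\ln d)$ classes, so part 1 of Lemma 6 gives $\max_jn_j\ge d/\ln d$.

At either end of the window, (8) and part 2 of Lemma 6 show that an outward step lowers $\ln n_j$ by

$$
\Omega\big(\theta\tau\sqrt{(\ln d)/d}\big)=\Omega\big(\sqrt{\theta(\ln d)/d}\big)\to\infty .
$$

By log-concavity, the same holds outside the window. Inside the window, a value $n_j\le\sqrt d$ lies $o(\ln d)$ steps from the maximum. The next step away from the maximum then also lowers $\ln n_j$ by an amount tending to infinity.

Hence there is $\Gamma\to\infty$, with $\Gamma\le d$ and independent of $i$, with the following property. On each side of the maximum, the values $n_j\le\sqrt d$ decrease by a factor of at least $\Gamma$ per step. In particular, at most two values lie in $[\Gamma^{-1/3},\Gamma^{1/3}]$. Call them *moderate*.

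Take $x_i=\chi$ for a constant $\chi>0$, and $x=0$ elsewhere. For $j\ge2$, we have $b_j/(j-1)\le2q_j/d'=O(d^{-3/2})$, while $a_i/i\asymp d^{-3/2}$. So $(j-1)e_{i|j}\ge c_0n_j$ for a constant $c_0>0$. Also $n_1\le ib_1/a_i=o(1)$. Therefore

$$
i\bar u_i\le o(1)+\sum_jn_j\mathrm e^{-c_0\chi n_j}=o(1)+\sum_{\text{moderate }n_j}n_j\mathrm e^{-c_0\chi n_j}.\tag{12}
$$

Indeed, the other values up to $\sqrt d$ contribute $O(\Gamma^{-1/3})$ by geometric summation. Those above $\sqrt d$ contribute at most $i\exp(-c_0\chi\sqrt d)$.

Put $N_0=0$. For $l=0,1,2$, let $\chi_l=(\epsilon/2)\mathrm e^{-2N_l-1}$, and choose $N_{l+1}>N_l$ so that $n\mathrm e^{-c_0\chi_ln}\le1/4$ for $n>N_{l+1}$. These constants depend only on $\alpha$ and $\epsilon$.

One of the three intervals $(N_l,N_{l+1}]$ contains no moderate value. With $\chi=\chi_l$, inequality (12) gives $i\bar u_i\le2N_l+1/2+o(1)$. Thus $(1-\bar u_i)^i\ge\mathrm e^{-2N_l-1}$, and $x$ is a barrier.

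The classes considered have total mass at least $1/2$ for large $d$. Hence $\mathrm{BER}\ge\chi_2/4$. ∎

### D. Exponentially Small Shortening

*Proof of Theorem 2, part 3:* If $|\beta|>1$, then $1-|r|=O(1/d)$ and part 2 applies. Passing to subsequences, we may assume $|\beta|\le1$.

Put $\mu=\mathrm e^{-cd}$. Decreasing $c$ if necessary, we may assume that degrees outside $[d/2,2d]$ and $[d'/2,2d']$ have mass exponentially smaller than $\mu$. At classes of mass $\asymp\mu$, consecutive Poisson masses have ratios bounded away from $0$, $1$ and $\infty$. Such a class therefore has mass comparable to that of the tail beyond it, from both the node and the edge perspective.

Let $\mathcal F$ be the union of the largest lower and upper check tails of $q$-mass at most $\mu/2$ each. Then $b_j=\Omega(\mu)$ for $j\notin\mathcal F$. Take $\eta=1/4$ in Lemma 7, and let $[s_0,s_1]$ be the interval of classes with $p_i>K\mu$. To verify (11), it suffices to find, for each $t_0\notin\mathcal F$, a class $s\in[s_0,s_1]$ with $P(s|t_0)\ge d^{-3/4}$.

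The law $P(\cdot|t_0)$ gives mass $o(1)$ to degrees above $2d$. Below $2d$, its logarithm has second differences at most $-1/(2d)$, because $\ln a_i$ does and $\varphi$ is convex. So the mass from any class outward, away from the mode, is at most $O(\sqrt d)$ times the mass of that class, plus $o(1)$. In particular, the mode has probability $\Omega(d^{-1/2})$, and we are done if it lies in $[s_0,s_1]$.

Suppose that the mode is to the left of $s_0$ and that $P(s_0|t_0)<d^{-3/4}$. The other side is symmetric. Then $\Pr\{s\ge s_0\mid t_0\}=o(1)$. Since $P(s|t_0)\le a(s)/b(t_0)$, there is a constant $w$ such that the classes more than $w$ steps to the left of $s_0$ have conditional mass at most $1/4$. So one of the $w$ classes just left of $s_0$ has conditional probability at least $1/(2w)$. Log-concavity now gives

$$
P(s_0+n/\sqrt d\mid t_0)\le d^{-3/4-n/(2w)},\qquad n\ge0.\tag{13}
$$

Let $t_1\ge t_0$ be the least class with $\Pr\{t\le t_1\}\ge2\Pr\{s<s_0\}$. Since $\Pr\{s<s_0\}=O(\mu)$, it lies a bounded number of steps from $t_0$. As $|\beta|\le1$, passing from $t_0$ to $t_1$ changes each ratio of consecutive conditional probabilities by a bounded factor. Hence (13) implies $\Pr\{s\ge s_0\mid t_1\}=o(1)$. By monotonicity,

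$$
\Pr\{s<s_0\}\ge(1-o(1))\Pr\{t\le t_1\}\ge(2-o(1))\Pr\{s<s_0\},
$$

a contradiction. Thus (11) holds, and Lemma 7 applies. ∎

## VI. Conclusions

With the degrees of a BGM code left unchanged and a vanishing fraction of bits shortened, the assortativity coefficient alone moves the maximum-entropy ensemble between failure at every rate and universal achievement of capacity under BP. The two ends of the window (5) have different causes. With weak correlation, a check reaches so far across the degree classes that the wave cannot leave the tail of the degree distribution. With excessive correlation, the front is narrower than one class and cannot advance.

Three questions remain open. The first is the achievable rate at the scale $1-|r|\asymp(\ln d)/d$. The second is the best exponent in Theorem 3, and whether the maximum-entropy ensemble also has a polynomial gap. The third is the role of the sign of $r$ at the small degrees used in practice.

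## Appendix

### A. Proof of Lemma 1

The laws on $\mathbb N^2$ whose third moments are bounded by a given constant form a compact convex set. On this set $J$ is continuous and strictly concave. The couplings of $a$ and $b$ form a closed convex subset, so the maximizer $e$ exists and is unique.

If $e_{ij}=0$, choose $i',j'$ with $e_{ij'},e_{i'j}>0$. Moving mass $\eta$ from each of these entries to $(i,j)$ and $(i',j')$ raises $J$ by at least $\eta\ln(1/\eta)-O(\eta)$. Hence all entries are positive. Stationarity under the same moves gives

$$
e_{ij}e_{i'j'}=e_{ij'}e_{i'j}\exp\big(\beta(i-i')(j-j')\big),
$$

which is the stated product form. The marginal constraint gives $\varphi_i=\ln\sum_jb_j\exp(\beta ij-\psi_j)$, which is convex in $i$. Since $a$ is log-concave, so is $i\mapsto e_{ij}$. The other index is symmetric.

As $k\to\infty$, the empirical degree distributions converge in probability with all their moments, and all degrees are at most $\ln k$ with high probability. Given the degrees, let $M$ be the number of edges. The number of pairings with $M_{ij}$ edges of each type $(i,j)$ is proportional to $1/\prod M_{ij}!$. By Stirling's formula, the table $\hat e=(M_{ij}/M)$ has probability proportional to $\exp(MJ(\hat e)+O(\ln^3k))$. There are $\exp(O(\ln^3k))$ tables.

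Feasible tables come arbitrarily close to $e$: round $(1-\eta)Me_{ij}$ down on a large finite square, and pair the remaining stubs arbitrarily. Compactness and uniqueness now give $\hat e\to e$ in probability. The moment bound gives convergence of the correlation coefficient.

Given the table, the pairing is uniform. Exploring a neighborhood of fixed depth therefore reveals degrees with asymptotic laws $e_{j|i}$ and $e_{i|j}$, and meets no cycle with high probability. ∎

### B. Proof of Lemma 2

Use the coordinates of Section IV-C. Stochastic monotonicity gives $\mathbf E[st]\ge0$, so $\beta r\ge0$ and $v:=\mathbf E(s-t)^2=2(1-|r|)$. Maximizing $J$ is the same as minimizing $\theta v/2+I(s;t)$, with information in nats.

Let $1\le\theta\le d$. Take a standard Gaussian pair with correlation $1-1/\theta$, and map its coordinates to the two marginals by their quantile functions. By data processing, this coupling has $I\le\frac12\ln\theta$. Under the quantile coupling, a Poisson variable and a normal variable with the same mean and variance differ by $O(1)$ in $L^2$ [15]. So this coupling has $v=O(1/\theta+1/d)$. The minimizer therefore satisfies

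$$
\theta v/2+I(s;t)\le\tfrac12\ln\theta+O(1).
$$

An integer variable of variance $\sigma^2$ has entropy at most $\frac12\ln\big(2\pi\mathrm e(\sigma^2+\frac1{12})\big)$ [13]. The entropy of $a$ is at least $\frac12\ln d-O(1)$, and $\mathbf E\,\mathrm{Var}(i\mid j)\le dv$. By Jensen's inequality,

$$
I(s;t)\ge-\tfrac12\ln(v+1/d)-O(1).
$$

Thus $y=\theta(v+1/d)$ satisfies $y-\ln y=O(1)$, which forces $y\asymp1$. This proves the lemma for $1\le\theta\le d$.

For a fixed sign of $\beta$, the minimizing $v$ is nonincreasing in $\theta$ and at most $2$. This covers $\theta<1$ and $\theta>d$. ∎
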